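# Entrywise Estimation in Approximate Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026) defines approximate quantile factor models by a concentration condition and shows that quantile factor analysis (QFA) is minimax optimal in root mean squared error. I study single entries of the common component, in $n\times n$ panels with $r$ strong factors and a fixed dependence constant above its value under independence. The minimax rate is $\sqrt{\log n/n}$, even for one prespecified entry and smooth error densities. With bounded Lipschitz densities, QFA attains this rate in the worst case if and only if $r\le2$. For $r\ge3$ it loses a higher power of $\log n$, with critical exponent $\log_2\pi_r$, where $\pi_r$ is the maximal projection constant of $r$-dimensional real normed spaces. For three factors, $\pi_r$ is the golden ratio. Without an upper bound on the densities, the rate of QFA is $n^{-1/4}$, which is sharp already for one factor and independent errors.

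## 1 Introduction

The theory of large factor models delivers two kinds of guarantee. Average rates, as in Bai and Ng (2002), describe the estimated factor space as a whole. Entrywise results, as in Bai (2003), describe a given series at a given date. The second kind is needed whenever a fitted value is read on its own, for example as the lower quantile of output growth in a particular quarter.

For quantile factor models, Chen, Dolado, and Gonzalo (2021, henceforth CDG) introduce QFA and give both kinds of result under independent errors. Liu (2026) replaces independence by a concentration condition with a dependence constant $C_D$, which equals $1/2$ under independence. In an $n\times n$ panel with bounded $C_D$, QFA then has root mean squared error of order $n^{-1/2}$, and no estimator does better. Liu's entrywise results concern a smoothed estimator and require more: serial mixing, finite-range cross-sectional dependence, and smooth densities. They give the rate $n^{-1/2}$ for each entry and the uniform rate $h^{-1}\sqrt{\log n/n}$, where the bandwidth $h$ vanishes polynomially.

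How well can a single entry be estimated under the concentration condition alone, and does QFA remain optimal? The average rate does not settle either question, because it is insensitive to small groups of series and dates. The estimation errors of such groups can reinforce one another.

*Contribution.* This paper has three results. First, for every fixed $C_D>1/2$, the minimax entrywise rate is $\sqrt{\log n/n}$ (Theorem 1). The logarithm is present for a single prespecified entry, even with smooth densities and errors that are independent over time. No estimator is therefore uniformly root-$n$ consistent for an entry.

Second, I determine the logarithmic exponent of QFA when the densities are bounded and Lipschitz (Theorems 2 and 3). It equals $\max\{1/2,\log_2\pi_r\}$, where $\pi_r$ is the maximal projection constant. Since
$$\pi_2=\frac43<\sqrt2<\frac{1+\sqrt5}{2}=\pi_3,$$
QFA is rate optimal with one or two factors and suboptimal with three or more. The lower bound holds with identical Gaussian marginals and with $C_D$ arbitrarily close to $1/2$.

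Third, under Liu's assumptions for consistency, which place no upper bound on the densities, the loss is polynomial. The entrywise rate of QFA is $n^{-1/4}$, and an example with one factor and independent errors attains it (Proposition 1).

Existing entrywise arguments rely on independence. They include the leave-one-out method of Abbe, Fan, Wang, and Zhong (2020) and the sample splitting that Shen and Xia (2023) and Chen and Feng (2026) use for quantile losses. Agterberg, Lubberts, and Priebe (2022) allow dependence within rows for a spectral estimator, but keep the rows independent. The concentration condition supplies no independent subsample. I instead follow a sequence of exceptional sets of series and dates whose relative size is squared at each step. The lower bound for QFA builds such a sequence into the errors.

Throughout, the panel is square, and $r$, $C_D$, and the quantile level are fixed. The results on QFA concern its global minimizer. The estimator that attains the minimax rate is defined by an optimization problem for which I have no efficient algorithm.

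Section 2 states the assumptions and defines $\pi_r$. Section 3 presents the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 The Quantile Factor Model

### 2.1 Model and assumptions

Fix $\tau\in(0,1)$ and $r\ge1$. The observations are
$$x_{it}=\lambda_{0i}'f_{0t}+\varepsilon_{it},\qquad i,t=1,\dots,n,$$
with nonrandom loadings and factors. The target is the common component $Q_0=\Lambda_0F_0'$. I write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry.

Let $\Theta^r$ consist of all $\theta=(\Lambda,F)$ such that $|\lambda_i|,|f_t|\le B$, $F'F/n=I_r$, and $\Lambda'\Lambda/n$ is diagonal with nonincreasing entries.

**A1 (Parameter space).** $\theta_0\in\Theta^r$, $|\lambda_{0i}|,|f_{0t}|\le B-1$, and $\Lambda_0'\Lambda_0/n\succeq\sigma I_r$ for a constant $\sigma>0$.

**A2 (Density).** The distribution function $G_{it}$ of $\varepsilon_{it}$ satisfies $G_{it}(0)=\tau$. Its density $p_{it}$ is at least $\underline f>0$ on $[-\kappa,\kappa]$.

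**A3 (Weak dependence).** For all measurable $g_{it}$ with $\sup g_{it}-\inf g_{it}\le c_{it}$ and all $x>0$,
$$P\Big(\Big|\sum_{i,t}\{g_{it}(\varepsilon_{it})-\mathbb Eg_{it}(\varepsilon_{it})\}\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{C_D\sum_{i,t}c_{it}^2}\Big).$$

These are the assumptions of Liu (2026), with two changes in A1. Pervasiveness is stated for finite $n$, and the true parameter is interior, as in Liu's distribution theory. Some results use one more condition.

**R (Regular densities).** Every $p_{it}$ is bounded by $M$ and is $M$-Lipschitz.

Let $\mathcal P_n$ be the class of models that satisfy A1–A3, and let $\mathcal R_n$ be the subclass that also satisfies R. None of the constants depends on $n$. The upper bounds below hold for all values of the constants. The lower bounds require the class to be *wide enough*, meaning that $B$ and $M$ are sufficiently large and $\sigma$, $\kappa$, and $\underline f$ are sufficiently small.

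### 2.2 The QFA estimator

Let $\rho_\tau(u)=u(\tau-\mathbb I\{u\le0\})$. QFA is any measurable global minimizer $(\widehat\Lambda,\widehat F)$ of $\sum_{i,t}\rho_\tau(x_{it}-\lambda_i'f_t)$ over $\Theta^r$. Write $\widehat Q=\widehat\Lambda\widehat F'$. By Theorem 1 of Liu (2026),
$$\|\widehat Q-Q_0\|=O_P(\sqrt n)\quad\text{uniformly over }\mathcal P_n.\tag{1}$$
This is the only result of that paper that the proofs use.

### 2.3 Projection constants

Let $\operatorname{abs}(P)$ be the matrix of absolute values of the entries of $P$, and define
$$\pi_r=\sup\big\{\|\operatorname{abs}(P)\|_{\rm op}:\ P\text{ is a real orthogonal projection of rank }r,\text{ of any size}\big\}.\tag{2}$$
By a formula of Chalmers and Lewicki (2009), $\pi_r$ is the maximal absolute projection constant of $r$-dimensional real normed spaces. Clearly $\pi_1=1$. Chalmers and Lewicki (2010) prove Grünbaum's conjecture that $\pi_2=4/3$. Deręgowska and Lewandowska (2023, Theorems 1.1 and 2.4) state the formula and obtain
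$$\pi_2=\tfrac43,\qquad\pi_3=\tfrac{1+\sqrt5}2,\qquad\pi_7=\tfrac52,\qquad\pi_{23}=\tfrac{14}3.$$
The value $\pi_3$ is attained by the $6\times6$ projection formed from the diagonals of the icosahedron. Taking direct sums shows that $\pi_r$ is nondecreasing, and $\pi_r\le\sqrt r$ because $\|P\|=\sqrt r$.

## 3 Entrywise Theory under Weak Dependence

Section 3.1 gives the minimax rate. Section 3.2 bounds the error of QFA under R, and Section 3.3 shows that the exponent in this bound is sharp. Section 3.4 removes R.

### 3.1 The minimax rate

The optimal estimator seeks a fit whose residual signs are balanced on every group of units and periods. Put $\zeta=\min\{1,\sqrt\sigma\}/20$ and $g_z(y)=(1-|y-z|/\zeta)_+$. Call a matrix $E$ *$K$-balanced at $\theta$* if, for all $z\in\mathbb R^r$ and all nonempty $S,S'\subset\{1,\dots,n\}$,
$$\max\Big\{\Big|\sum_{i\in S}\sum_tg_z(f_t)E_{it}\Big|,\ \Big|\sum_{t\in S}\sum_ig_z(\lambda_i)E_{it}\Big|\Big\}\le K|S|\sqrt{n\log(en/|S|)},\tag{3}$$
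$$\Big|\sum_{i\in S}\sum_{t\in S'}E_{it}\Big|\le K\sqrt{|S||S'|\,m\log(en/m)},\qquad m=\max\{|S|,|S'|\}.\tag{4}$$

Let $\psi(\theta)$ have entries $\tau-\mathbb I\{x_{it}\le\lambda_i'f_t\}$. Let $I(\theta)$ be the smallest $K$ such that $\psi(\theta)$ is $K$-balanced at $\theta$ and $\|\Lambda F'-\widehat Q\|\le K\sqrt n$. The *balanced estimator* is any $\widetilde\theta\in\Theta^r$ with $I(\widetilde\theta)\le\inf I+1$, and $\widetilde Q=\widetilde\Lambda\widetilde F'$.

The defining conditions are semialgebraic, so a measurable choice exists. They do not involve $C_D$ or the densities. Constraining residuals on many subsets follows the multiresolution criterion of Davies and Kovac (2001) and the resilience criterion of Steinhardt, Charikar, and Valiant (2018).

**Theorem 1 (Minimax entrywise rate).**

*(a) Uniformly over $\mathcal P_n$, $\|\widetilde Q-Q_0\|_{\max}=O_P(\sqrt{\log n/n})$.*

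*(b) Let $C_D>1/2$ and let $\nu\ge1$ be an integer. If the class is wide enough, depending on $r$, $\tau$, and $\nu$, then for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check Q}\ \sup_{\mathcal R_n}P\Big(|\check Q_{11}-Q_{0,11}|\ge c\sqrt{\frac{\log n}{n}}\Big)\ge\frac12,$$
*where the infimum is over all estimators. The bound remains true if the supremum is restricted to errors that are independent over time and whose densities have their first $\nu$ derivatives bounded by $M$.*

Estimating one entry is thus as hard, in rate, as estimating all entries at once. Part (b) also shows that Liu's root-$n$ limit theory needs some restriction on cross-sectional dependence beyond A3. Smoothness cannot replace it, and neither can a different estimator.

The construction uses a rare common shock that occurs only when the error of unit 1 is near zero. Because the shock is rare, A3 permits it to have size $\sqrt{\log n/n}$. It cannot be told apart from a movement of the factor, yet it shifts the quantile of unit 1 by its full size.

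### 3.2 The rate of QFA

**Theorem 2 (Entrywise upper bound).** *Let $\gamma\ge1/2$ and $\gamma>\log_2\pi_r$. Uniformly over $\mathcal R_n$,*
$$\|\widehat Q-Q_0\|_{\max}=O_P\Big(\frac{(\log n)^\gamma}{\sqrt n}\Big).$$
*In particular, the rate is $\sqrt{\log n/n}$ when $r\le2$.*

The proofs of Theorems 1(a) and 2 give the same rates for all loadings and factors simultaneously, up to one orthogonal rotation. Compared with Liu's uniform rate $h^{-1}\sqrt{\log n/n}$, Theorem 2 has no polynomial loss. It also requires no smoothing, mixing, or finite dependence range.

### 3.3 Optimality of the exponent

**Theorem 3 (Lower bound for QFA).** *Let $r\ge3$, $\gamma<\log_2\pi_r$, and $C_D>1/2$. Suppose that the class is wide enough, depending on $r$, $\tau$, and $\gamma$. There is an integer $J$ and, for each large multiple $n$ of $J$, a model in $\mathcal R_n$ with the following properties. All errors have the same Gaussian distribution, and every version of QFA satisfies*
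$$P\Big(\|\widehat Q-Q_0\|_{\max}\ge\frac{(\log n)^\gamma}{\sqrt n}\Big)\to1,\qquad\liminf_n\ \max_{i,t}P\Big(|\widehat Q_{it}-Q_{0,it}|\ge\frac{(\log n)^\gamma}{\sqrt n}\Big)\ge\frac12.$$
*For $r=3$ one can take $J=6$.*

Theorems 2 and 3 identify the critical exponent, both for the largest entry and for the worst fixed entry. For $r\ge3$ they leave factors of order $(\log n)^{o(1)}$ undetermined.

**Table 1.** Critical exponent $\gamma$ in the rate $(\log n)^\gamma/\sqrt n$ under A1–A3 and R

| Number of factors | 1 | 2 | 3 | 7 | 23 |
|---|---|---|---|---|---|
| Minimax | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| QFA | 0.5 | 0.5 | 0.694 | 1.322 | 2.222 |

The exponent has an informal explanation. To first order, QFA fits a unit's loading by least squares over the periods in which that unit's error is near zero. Assumption A3 controls how many such periods there are, but leaves freedom in which ones they are. A fraction of about $q^2$ of the units can place them all within a hidden fraction $q$ of the periods.

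If the factor errors in those periods have suitable signs, the regression magnifies them by up to $\pi_r$. The affected units can then pass their errors to a fraction $q^4$ of the periods, and so on, for about $\log_2\log n$ rounds. Ordinary sampling error in the worst fraction $q$ has size $\sqrt{\log(1/q)/n}$ and grows by $\sqrt2$ per round. The larger of $\pi_r$ and $\sqrt2$ determines the rate.

The dependence in this construction is weak but spread over the whole panel. The theorem makes no claim about Liu's more restrictive Markov and mixing classes.

### 3.4 Unbounded densities

Liu's consistency theorem does not need R. For the entrywise error of QFA, its absence costs a power of $n$.

**Proposition 1 (QFA without condition R).**

*(a) Uniformly over $\mathcal P_n$, $\|\widehat Q-Q_0\|_{\max}=O_P(n^{-1/4})$.*

*(b) For $r=1$, $C_D\ge1/2$, and a wide enough class, there are models in $\mathcal P_n$ with independent errors such that $\max_{i,t}P(|\widehat Q_{it}-Q_{0,it}|\ge cn^{-1/4})\ge1/2$ for some $c>0$ and all large $n$.*

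In the example, units with small loadings often have tiny errors at one date. Their residual signs at that date then reflect the errors in their estimated loadings, which biases the factor. By Theorem 1(a), the balanced estimator keeps the rate $\sqrt{\log n/n}$ in the same model.

## 4 Conclusion

In square panels, the concentration condition is enough to estimate every entry of the common component at the rate $\sqrt{\log n/n}$, and no faster rate is possible even for one entry. Under regular densities, QFA shares this optimality exactly when there are at most two factors. With more factors, its worst-case exponent is set by the maximal projection constant. Two questions remain: whether the minimax rate over $\mathcal P_n$ can be attained in polynomial time, and how the results change in strongly unbalanced panels.

## Appendix A Notation and Proofs

### A.1 Notation

| Symbol | Description |
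|---|---|
| $\lambda_i$, $f_t$ | True loadings and factors, with the subscript 0 dropped |
| $\delta$ | $n^{-1/2}$ |
| $\psi_{it}$ | True score $\tau-\mathbb I\{\varepsilon_{it}\le0\}$ |
| $\varphi$ | Gaussian density with variance one and $\tau$-quantile zero |
| $c$, $C$ | Positive constants that do not depend on $n$, $i$, $t$, or the model within its class |

Other symbols introduced in a proof are local to it. "With high probability" means with probability tending to one uniformly over the class.

A centered variable $X$ is *$v$-sub-Gaussian* if $\mathbb Ee^{yX}\le e^{vy^2/2}$ for all $y$. A variable with range of length $c$ has $v=c^2/4$ after centering. The parameters $v$ add under independence or successive conditioning. Their square roots add under arbitrary dependence, by Hölder's inequality. Assumption A3 holds if each centered sum in it has $v\le(C_D/2)\sum c_{it}^2$.

Carlen, Lieb, and Loss (2006, Theorem 1.1) prove that, for a uniformly random permutation $\varsigma$ and nonnegative functions $a_i$,
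$$\mathbb E\prod_ia_i(\varsigma(i))\le\prod_i\{\mathbb Ea_i(\varsigma(i))^2\}^{1/2}.$$
Taking exponentials for the $a_i$ gives the following consequence.

**(S)** If each $h_i(\varsigma(i))$ is centered and bounded in absolute value by $b_i$, then $\sum_ih_i(\varsigma(i))$ is $2\sum_ib_i^2$-sub-Gaussian. The same holds when disjoint blocks of indices are permuted independently.

### A.2 Preliminary lemmas

**Lemma A.1.** *If $(\Lambda,F)\in\Theta^r$ and $\|\Lambda F'-Q_0\|\le K\sqrt n$, there is an orthogonal $O$ with $\|\Lambda O-\Lambda_0\|+\|FO-F_0\|\le CK$.*

*Proof.* Let $\Pi=I-FF'/n$. Then $\sqrt{\sigma n}\,\|\Pi F_0\|\le\|Q_0\Pi\|\le K\sqrt n$. If $c_j\in[0,1]$ are the singular values of $F'F_0/n$, then
$$\min_O\|FO-F_0\|^2=2n\sum_j(1-c_j)\le2n\sum_j(1-c_j^2)=2\|\Pi F_0\|^2.$$
For the loadings, use $n(\Lambda O-\Lambda_0)=(\Lambda F'-Q_0)FO+Q_0(FO-F_0)$ and $\|Q_0\|_{\rm op}\le Bn$. ∎

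For the estimator under study, write the rotated loadings and factors as $\lambda_i+u_i$ and $f_t+v_t$. The entrywise error is
$$\Delta_{it}=u_i'f_t+\lambda_i'v_t+u_i'v_t.$$
For QFA, (1) and Lemma A.1 give a constant $K_0\ge1$ such that, with probability as close to one as desired,
$$\sum_i|u_i|^2,\ \sum_t|v_t|^2\le K_0^2,\qquad\text{and hence}\qquad\sum_i|u_i|,\ \sum_t|v_t|\le K_0\sqrt n.\tag{A.1}$$
I work on this event and allow constants to depend on $K_0$.

**Lemma A.2.** *Under A1–A3, on (A.1) and outside an event of vanishing probability, QFA satisfies $\max_{i,t}(|u_i|+|v_t|)\le Cn^{-1/4}$. Moreover, there are $s_{it},s^*_{it}\in[\mathbb I\{\varepsilon_{it}<\Delta_{it}\},\mathbb I\{\varepsilon_{it}\le\Delta_{it}\}]$ such that*
$$\sum_t(f_t+v_t)(s_{it}-\tau)=0\ \text{ for all }i,\qquad\sum_i(\lambda_i+u_i)(s^*_{it}-\tau)=0\ \text{ for all }t.\tag{A.2}$$

*Proof.* For $|u|\le2B$, let $L_i(u)=\sum_t\{\rho_\tau(\varepsilon_{it}-u'f_t)-\rho_\tau(\varepsilon_{it})\}$. By A2,
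$$\mathbb EL_i(u)=\sum_t\int_0^{u'f_t}\{G_{it}(y)-\tau\}\,dy\ge cn|u|^2.$$
The summands have oscillation at most $2B|u|$. By A3 and a union bound over $i$ and a $(1/n)$-net, all deviations from the mean are at most $C|u|\sqrt{n\log n}+C$ with high probability. Hence $L_i(u)\ge cn|u|^2-C\log n$ for all $i$ and $u$. The same holds for periods.

Call a unit or period bad if its error exceeds $Kn^{-1/4}$ in norm, where $K\ge1$. There are at most $K_0^2\sqrt n$ of each. Reset all bad errors to zero. The resulting loadings and factors are uniformly within $o(1)$ of the truth. Renormalizing them changes their norms by a factor $1+o(1)$, so by A1 their product is attained in $\Theta^r$.

By (A.1) and the Lipschitz property of $\rho_\tau$, the loss in a bad row changes by
$$-L_i(u_i)+O(\sqrt n)\le-(cK^2-C)\sqrt n,$$
and likewise in a bad column. A cell counted twice changes by at most $C(|u_i|+|v_t|)$, which totals $O(\sqrt n)$ per bad row. For large $K$, the existence of a bad index therefore contradicts optimality.

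The same renormalization makes small perturbations of one estimated loading or factor feasible. The corresponding subgradient conditions are (A.2). ∎

### A.3 Proof of Theorem 1(a)

*Balance.* Consider a matrix whose $(i,t)$ entry is a fixed centered function of $\varepsilon_{it}$ with oscillation at most one. For a suitable constant $K_1$, it is $K_1$-balanced at $\theta_0$ with probability at least $1-1/n$. This follows from A3 and a union bound over the sets and over a $\delta$-net of $\{|z|\le B+1\}$. There are at most $\exp\{m\log(en/m)\}$ sets of size at most $m$, and the net is absorbed because $m\log(en/m)\ge\log(en)$. Discretizing $z$ changes (3) by at most $C|S|\sqrt n$.

Together with (1), this gives $I(\widetilde\theta)\le I(\theta_0)+1=O_P(1)$. By Lemma A.1, (A.1) holds for $\widetilde\theta$. Balance is invariant under rotation, and replacing the estimated weights in (3) by the true ones costs at most $C|S|\sqrt n$. Thus $\psi(\widetilde\theta)$ is $C$-balanced at $\theta_0$.

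*Norms.* Fix a finite $(\zeta/2)$-net $\mathcal Z$ of the ball of radius $B$. Let
$$\mathcal Z_F=\Big\{z\in\mathcal Z:\sum_tg_z(f_t)\ge c_1n\Big\},\qquad|u|_F=\max_{z\in\mathcal Z_F}|u'z|.$$
Call $t$ a *core* period if $f_t$ is within $\zeta$ of $\mathcal Z_F$. Define $\mathcal Z_\Lambda$, $|v|_\Lambda$, and core units in the same way.

At most $2c_1|\mathcal Z|n$ units are not core, so
$$\sigma|v|^2\le\frac1n\sum_i(\lambda_i'v)^2\le(|v|_\Lambda+\zeta|v|)^2+2c_1|\mathcal Z|B^2|v|^2.$$
For small $c_1$ this gives $|v|_\Lambda\ge10\zeta|v|$, and similarly $|u|_F\ge10\zeta|u|$. Two bounds follow. For a core unit, $|\lambda_i'v|\le1.1|v|_\Lambda$. If $z\in\mathcal Z_F$ and a sign $s$ satisfy $su'z=|u|_F$, then $su'f_t\ge0.9|u|_F$ whenever $g_z(f_t)>0$.

*Induction.* Put $q_0=\min\{c_1/2,1/4\}$, $q_k=q_0^{2^k}$, and $h_k=K\delta2^{k/2}$. Let $k^*$ be the first index with $q_k<1/n$, so that $2^{k^*}\asymp\log n$.

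I claim that, for large $K$ and all $k\le k^*$, at most $q_kn$ core units have $|u_i|_F>h_k$ and at most $q_kn$ core periods have $|v_t|_\Lambda>h_k$. For $k=0$ this follows from (A.1).

With high probability, all the matrices
$$E^{k,s}_{it}=\psi_{it}(\widetilde\theta)+\mathbb I\{\varepsilon_{it}\le sh_k/10\}-G_{it}(sh_k/10),\qquad k\le k^*,\ s=\pm1,$$
are $C$-balanced at $\theta_0$, with $C$ independent of $K$.

Assume the claim at $k<k^*$, and let $S'$ be the exceptional core periods. Suppose that it fails for units at $k+1$. Then there is a set $S$ of $\lceil q_k^2n/(2|\mathcal Z|)\rceil\le q_kn$ core units that have $|u_i|_F>\sqrt2h_k$ and share the same maximizing pair $(z,s)$. If $i\in S$, $t\notin S'$, and $g_z(f_t)>0$, then
$$s\Delta_{it}\ge(0.9-o(1))|u_i|_F-1.1h_k>h_k/10.$$
By A2, $-sE^{k,s}_{it}\ge\underline fh_k/10$ in these cells.

Sum with the weights $g_z(f_t)$, whose total over $t\notin S'$ is at least $c_1n/2$. Bound the sum over all $t$ by (3). Bound the sum over $S'$ by (4), writing the weights as an average of indicators. This gives
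$$ch_kn|S|\le C|S|\sqrt{n\log(en/|S|)}+Cq_kn\sqrt{|S|\log(e/q_k)}.\tag{A.3}$$
Both logarithms are at most $C2^k$, and $q_kn\le C\sqrt{n|S|}$. So (A.3) implies $K\le C$, which is false for large $K$. The argument for periods is symmetric, and the claim follows.

*All indices.* At $k^*$ the set $S'$ is empty. Suppose that any unit, core or not, has $|u_i|_F>C_1h_{k^*}$ for a large constant $C_1$. Since $|\lambda_i'v_t|\le Ch_{k^*}$ for core $t$, again $s\Delta_{it}>h_{k^*}/10$ whenever $g_z(f_t)>0$. Taking $S=\{i\}$ gives $ch_{k^*}n\le C\sqrt{n\log(en)}$, which is false for large $K$. The same holds for periods. Hence all $|u_i|$ and $|v_t|$ are $O(h_{k^*})=O(\sqrt{\log n/n})$. ∎

### A.4 Proof of Theorem 1(b)

I use the method of two priors (Tsybakov, 2009). It suffices to treat $r=1$. For larger $r$, place the construction in the first of $r$ diagonal blocks of nearly equal size. Let $Q_0$ equal one on the other diagonal blocks and zero off them, and use independent errors with density $\varphi$ outside the first block.

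*Hypotheses.* Let the $y_{it}-1$ be i.i.d. with density $\varphi$. Let $b:\mathbb R\to[0,1]$ be smooth and supported on $[-1,1]$, with $b(0)=1$. Put
$$w=n^{-1/(4\nu+4)},\qquad\eta=c_0\sqrt{\log n/n},\qquad b_t=b\big((y_{1t}-1)/w\big),$$
so that $P(b_t\ne0)\le w$. Independently of $y$, draw the $\log f_t$ i.i.d. from the density $\cos^2(\pi x/2)$ on $[-1,1]$. The two hypotheses are
$$H_0:\ x_{it}=f_ty_{it},\qquad H_1:\ x_{it}=f_te^{\eta b_t}y_{it}.$$

*Membership.* Condition on $(f_t)$. Under $H_0$ the errors are independent Gaussians and $Q_{0,it}=f_t$.

Under $H_1$, $x_{1t}=f_tT(y_{1t})$ with $T(y)=y\exp\{\eta b((y-1)/w)\}$. The first $\nu+1$ derivatives of $T(y)-y$ are $O(\eta w^{-\nu-1})=o(1)$. So $T$ is increasing, and $T(y_{1t})$ has $\tau$-quantile $e^\eta$. Its density has $\nu$ bounded derivatives and is bounded below near that quantile.

For $i\ge2$, $x_{it}/f_t$ is a scale mixture of the law of $y_{it}$ with scales in $[1,e^\eta]$. It has the same density properties, and its $\tau$-quantile lies in $[1,e^\eta]$ and does not depend on $(i,t)$. Thus $Q_0$ has rank one, $Q_{0,1t}=e^\eta f_t$, and A1, A2, and R hold after normalization.

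Periods are independent, so A3 can be checked one period at a time. Put $c_t^2=\sum_ic_{it}^2$. Given $y_{1t}$, the errors with $i\ge2$ are independent. Let $X_t$ be the difference between $\sum_{i\ge2}\mathbb E[g_{it}(\varepsilon_{it})\mid y_{1t}]$ and its value when $b_t=0$. The laws of $e^ay_{it}$ and $y_{it}$ are within $C|a|$ in total variation, so
$$|X_t|\le C\eta\sqrt n\,c_t\,\mathbb I\{b_t\ne0\}.$$
A variable $X$ that is bounded by $A$ and nonzero with probability at most $w$ satisfies $\mathbb E\exp\{X^2\log(1+1/w)/A^2\}\le2$. Hence $X_t-\mathbb EX_t$ is $(Cc_0c_t)^2$-sub-Gaussian. The centered sum for period $t$ therefore has parameter at most
$$\tfrac14\sum_{i\ge2}c_{it}^2+(c_{1t}/2+Cc_0c_t)^2\le(1/2+Cc_0)^2c_t^2.$$
For small $c_0$, A3 holds with the given $C_D>1/2$.

*Testing.* Let $m_t=f_t$ under $H_0$ and $m_t=f_te^{\eta b_t}$ under $H_1$. In both cases $x_{it}=m_ty_{it}$. The square root of the prior density is Lipschitz, so the squared Hellinger distance between the two laws of $(m,y)$ is at most
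$$C\sum_t\mathbb E(\eta b_t)^2\le Cw\log n\to0.$$
The hypotheses can thus be coupled so that, with probability tending to one, $(m,y)$ agree and $b_1=0$. On that event the data coincide, while the two values of $Q_{0,11}$ are $m_1$ and $e^\eta m_1$. These differ by at least $\eta/e$. For any estimator, the two probabilities of an error of at least $\eta/6$ therefore sum to at least $1-o(1)$. ∎

### A.5 Proof of Theorem 2

The next lemma is a version of the discrepancy bounds used for random graphs (Feige and Ofek, 2005).

**Lemma A.3.** *Assume A3 and R, and fix $K_1$. With high probability, the following holds for all $m\le n$, all sets $S,S'$ of size at most $m$, and all $y_i,z_t\ge0$ with $\sum_Sy_i\le K_1\sqrt n$ and $\sum_{S'}z_t\le K_1\sqrt n$:*
$$\sum_{i\in S}\sum_{t\in S'}\mathbb I\{|\varepsilon_{it}|\le y_i+z_t\}\le C\Big[m\sum_{i\in S}y_i+|S|\sqrt n+m\sqrt{|S|\log(en/m)}\Big].$$

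*Proof.* Round each $y_i$ and $z_t$ up to a positive multiple of $\delta$. On each side, the integer multipliers sum to at most $n_1=\lceil(K_1+1)n\rceil$. The number of choices of a set and its multipliers is at most
$$\sum_{j\le m}\binom nj\binom{n_1}j\le\exp\{Cm\log(en/m)\}.$$
For fixed choices, the expected count is at most $2M\sum_{S\times S'}(y_i+z_t+2\delta)$, which the first two terms cover. By A3 and a union bound over all choices and all $m$, the third term covers the deviation. ∎

*Weights.* Put $\varrho=2^\gamma\ge\sqrt2$, and choose $\pi_r<\varrho_1<\varrho_2<\varrho$. Let $\omega_{it}=p_{it}(0)$, $\Phi_i=n^{-1}\sum_t\omega_{it}f_tf_t'$, and $\Psi_t=n^{-1}\sum_i\omega_{it}\lambda_i\lambda_i'$. Define two operators on $n\times n$ matrices:
$$(\mathcal AH)_{is}=\frac1n\sum_t\omega_{it}|f_s'\Phi_i^{-1}f_t|H_{it},\qquad(\mathcal BH)_{jt}=\frac1n\sum_i\omega_{it}|\lambda_j'\Psi_t^{-1}\lambda_i|H_{it}.$$
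For each $i$, the matrix with $(s,t)$ entry $n^{-1}\sqrt{\omega_{is}\omega_{it}}\,f_s'\Phi_i^{-1}f_t$ is an orthogonal projection of rank $r$. By (2), $\mathcal A$ has operator norm at most $\pi_r$ for $\|H\|_\omega^2=n^{-2}\sum\omega_{it}H_{it}^2$. The same is true of $\mathcal B$.

The products $\mathcal{AB}$ and $\mathcal{BA}$ have kernels bounded by $Cn^{-2}$, so they are bounded from $\|\cdot\|_\omega$ to $\|\cdot\|_{\max}$. An alternating product of $j$ operators, applied to the matrix of ones $\mathbf 1$, therefore has entries at most $C\pi_r^j$. Hence the series
$$H=\mathbf 1+\varrho_1^{-1}\mathcal A\mathbf 1+\varrho_1^{-2}\mathcal{AB}\mathbf 1+\cdots,\qquad H^*=\mathbf 1+\varrho_1^{-1}\mathcal B\mathbf 1+\varrho_1^{-2}\mathcal{BA}\mathbf 1+\cdots$$
converge and satisfy, entrywise,
$$1\le H,H^*\le C,\qquad\mathcal AH^*\le\varrho_1H,\qquad\mathcal BH\le\varrho_1H^*.\tag{A.4}$$

Put $|u|_i=\max_t|u'f_t|/H_{it}$, $\alpha_i=|u_i|_i$, and $\beta_t=\max_i|\lambda_i'v_t|/H^*_{it}$. By A1, these norms are uniformly equivalent to the Euclidean norm.

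Let $h_k=K\delta\varrho^k$ and $q_k=q_0^{2^k}$, where $q_0$ is chosen small and then $K$ large. Let $k^*$ be the first index with $q_k<1/n$. I show that, for all $k\le k^*$,
$$|\{i:\alpha_i>h_k\}|\le q_kn,\qquad|\{t:\beta_t>h_k\}|\le q_kn.\tag{A.5}$$
This proves the theorem, since both sets are empty at $k^*$ and $h_{k^*}\le C\delta(\log n)^\gamma$. The case $k=0$ follows from (A.1).

*A statistic for each unit.* For nonrandom $u\ne0$, choose a period $s$ and a sign $\epsilon$ with $\epsilon u'f_s=|u|_iH_{is}$. Define
$$a_t=\epsilon f_s'\Phi_i^{-1}f_t,\qquad y_t=u'f_t-\operatorname{sgn}(a_t)\frac{|u|_iH^*_{it}}{\varrho_2},\qquad Z_i(u)=\frac1n\sum_ta_t(\mathbb I\{\varepsilon_{it}\le y_t\}-\tau).$$
By R, $G_{it}(y)-\tau=\omega_{it}y+O(y^2)$. Using (A.4),
$$\mathbb EZ_i(u)=|u|_i\Big\{H_{is}-\frac{(\mathcal AH^*)_{is}}{\varrho_2}\Big\}+O(|u|^2)\ge2c_2|u|\qquad\text{for }|u|\le n^{-1/5}.$$
By A3, $P(Z_i(u)<c_2|u|)\le2e^{-cn|u|^2}$.

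Fix a set $\mathcal N$, with a bounded number of points in each dyadic shell, that approximates every $u\ne0$ to within $\zeta_1|u|$ for a small constant $\zeta_1$. Call unit $i$ *atypical at level $k$* if $Z_i(u)<c_2|u|$ for some $u\in\mathcal N$ with $h_k/(2B)\le|u|\le n^{-1/5}$. Summing over shells shows that this has probability at most $C\exp(-cK^22^k)$.

By Markov's inequality, the probability that some level $k$ has more than $q_{k+1}n/2$ atypical units is at most
$$C\sum_{k\ge0}q_0^{-2^{k+1}}\exp(-cK^22^k).$$
This is arbitrarily small for large $K$. Exclude this event and its counterpart for periods.

*Induction.* Assume (A.5) at $k<k^*$, and put $S'=\{t:\beta_t>h_k\}$. Let $i$ be a typical unit with $\alpha_i>\varrho h_k$, and let $u\in\mathcal N$ approximate $u_i$. By Lemma A.2, $u$ lies in the range above. For $t\notin S'$, small $\zeta_1$, and large $n$,
$$|\Delta_{it}-u'f_t|\le\frac{\alpha_iH^*_{it}}{\varrho}+(B\zeta_1+o(1))|u_i|<\frac{|u|_iH^*_{it}}{\varrho_2}.$$
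Hence $a_t\mathbb I\{\varepsilon_{it}\le y_t\}\le a_ts_{it}$ for $t\notin S'$. For $t\in S'$, the indicator and $s_{it}$ can differ only if $|\varepsilon_{it}|\le C(\alpha_i+\beta_t)$. Also, $|\sum_ta_t(s_{it}-\tau)|\le C\sqrt n$ by (A.1) and (A.2). Therefore
$$cn\alpha_i\le nZ_i(u)\le C\sqrt n+C\sum_{t\in S'}\mathbb I\{|\varepsilon_{it}|\le C(\alpha_i+\beta_t)\}.$$

If (A.5) fails for units at $k+1$, there is a set $S$ of $\lceil q_k^2n/2\rceil\le q_kn$ such units. Sum over $S$, apply Lemma A.3 with $m=\lfloor q_kn\rfloor$, and use $q_kn\le\sqrt{2n|S|}$. The result is
$$cn\sum_S\alpha_i\le Cq_0n\sum_S\alpha_i+C|S|\sqrt{n2^k\log(e/q_0)},$$
with $c$ and $C$ independent of $q_0$ and $K$. For small $q_0$, the first term on the right is absorbed by the left side. Since $\alpha_i>K\delta2^{k/2}$, the inequality then fails for large $K$. The argument for periods uses $\mathcal BH\le\varrho_1H^*$ in the same way. ∎

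### A.6 Proof of Theorem 3

*Loadings and factors.* By (2), there is a $J\times J$ projection $P$ of rank $r$ with
$$\varrho:=\|\operatorname{abs}(P)\|_{\rm op}>\max\{2^\gamma,\sqrt2\}.$$
Write $P_{jl}=w_j'w_l/J$, where $J^{-1}\sum_jw_jw_j'=I_r$. Divide the units, and the periods, into $J$ types of equal size. A period of type $j$ has $f_t=w_j$. A unit of type $j$ has $\lambda_i=\Gamma w_j$, where $\Gamma$ is a fixed diagonal matrix with decreasing positive entries. Then A1 holds.

*Groups.* Put
$$A=\delta(\log n)^r,\qquad L=(\log n)^{2r+1},\qquad m_k=\lceil nL^{1-2^{k+1}}\rceil.$$
Let $\bar k$ be the largest odd integer with $L^{2^{\bar k+1}}\le n^{1/10}$. Then $m_k\ge n^{9/10}$ for $k\le\bar k$, and
$$\frac{m_k}n\asymp\frac1L\Big(\frac{m_{k-1}}n\Big)^2\quad(1\le k\le\bar k),\qquad2^{\bar k}\asymp\frac{\log n}{\log\log n}.\tag{A.6}$$

For $0\le k\le\bar k$, $j,l\le J$, and $s=\pm1$, form disjoint groups $\mathcal G_k(j,l,s)$ of $m_k$ indices of type $j$. They consist of units when $k$ is even and of periods when $k$ is odd. Their members have *level* $k$, and all other indices have level $-1$.

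The groups of level $\bar k$ are nonrandom. The others are assigned by independent uniform permutations of the remaining units and periods of each type. For $k<\bar k$, let $\varpi_k\asymp m_k/n$ be the probability that a given eligible index of type $j$ falls in $\mathcal G_k(j,l,s)$.

For $k\ge1$, the *partners* of a member of $\mathcal G_k(j,l,s)$ are the members of
$$\mathcal G_{k-1}(a,j,-s\operatorname{sgn}P_{la}),\qquad a=1,\dots,J,$$
where $\operatorname{sgn}0=1$.

*Cell weights.* Let $k$ be the higher of the levels of $i$ and $t$. If $k\le0$, set $V_{it}=1$. If $k\ge1$, set $V_{it}=1/\varpi_{k-1}$ when the lower index is a partner of the higher one, and $V_{it}=0$ otherwise. Each index puts total weight at most $n$ on its partners, so $\sum_{i,t}V_{it}\le3n^2$.

Let $o_i$ and $o^*_t$ indicate a level of at least one. For a unit of level $k\ge1$, put
$$U_{it}=\mathbb I\{t\text{ is a partner of }i\}/\varpi_{k-1}-1,$$
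and put $U_{it}=0$ for other units. Define $U^*_{it}$ symmetrically for periods. Checking cases gives
$$V_{it}=\begin{cases}1+U^*_{it},&t\text{ of level }\bar k,\\1+U_{it}+U^*_{it}+o_io^*_t,&\text{otherwise.}\end{cases}\tag{A.7}$$
Where they appear, $U_{it}$ is centered given the assignment of units, and $U^*_{it}$ is centered given the assignment of periods. Hence $\mathbb EV_{it}$ equals one in the first case and a common value $\mu=1+o(1)$, with $\mu\ge1$, in the second. Put $W_{it}=V_{it}/\mathbb EV_{it}$.

*Errors.* For a small constant $c_0>0$, let $\xi_{it}=c_0\delta\,s\,w_l'f_t$ if $i\in\mathcal G_0(j,l,s)$, and let $\xi_{it}=0$ for other units. Define
$$\chi=\varphi\,\mathbb I_{[-A,A]}-\Big(\int_{-A}^0\varphi\Big)\mathbb I_{[-2,-1]}-\Big(\int_0^A\varphi\Big)\mathbb I_{[1,2]},\qquad\chi_1=\mathbb I_{[1,2]}-\mathbb I_{[-2,-1]}.$$
Given the assignment, draw the errors independently with densities
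$$\varphi+(W_{it}-1)\chi+\xi_{it}\chi_1.$$
These are densities for large $n$, because $0\le W_{it}\le Cn^{1/10}$ and $n^{1/10}A\to0$. Since $\mathbb EW_{it}=1$ and $\mathbb E\xi_{it}=0$, every error has marginal density exactly $\varphi$. The conditional distribution functions satisfy
$$G^*_{it}(y)=\tau-\xi_{it}+W_{it}\{\varphi(0)y+O(A^2)\},\qquad|y|\le A.\tag{A.8}$$

*Verification of A3.* Write $\|c\|^2=\sum c_{it}^2$. Given the assignment, $\sum g_{it}(\varepsilon_{it})$ is $\|c\|^2/4$-sub-Gaussian around its conditional mean. The centered conditional mean is
$$\sum_{i,t}a_{it}(V_{it}-\mathbb EV_{it})+\sum_{i,t}a^*_{it}\xi_{it},$$
with nonrandom coefficients $|a_{it}|\le CAc_{it}$ and $|a^*_{it}|\le c_{it}$. Expand it by (A.7).

For the term in $U_{it}$, condition on the assignment of units. By the Cauchy–Schwarz inequality and (A.6),
$$\Big(\sum_ia_{it}U_{it}\Big)^2\le C\Big(\sum_ia_{it}^2\Big)\sum_{k=1}^{\bar k}\frac{m_k}{\varpi_{k-1}^2}\le\frac{CA^2n\bar k}{L}\sum_ic_{it}^2.$$
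Since $A^2n\bar k/L=\bar k/\log n\to0$, (S) shows that this term is $o(\|c\|^2)$-sub-Gaussian. The same argument covers $U^*_{it}$ and $o_i(o^*_t-\mathbb Eo^*_t)$.

For $(o_i-\mathbb Eo_i)\mathbb Eo^*_t$, use $\mathbb Eo^*_t\le C/L$. Then (S) gives the parameter $CA^2nL^{-2}\|c\|^2=o(\|c\|^2)$. Finally, $(\sum_ta^*_{it}\xi_{it})^2\le Cc_0^2\sum_tc_{it}^2$, so the term in $\xi_{it}$ has parameter $Cc_0^2\|c\|^2$.

The total parameter is at most $(1/4+Cc_0^2+o(1))\|c\|^2$. For small $c_0$ and large $n$, the model therefore belongs to $\mathcal R_n$.

*Linearization.* Since $\log_2\pi_r<r$, Theorem 2 and its proof show that all $|u_i|$, $|v_t|$, and $|\Delta_{it}|$ are at most $A/2$ with high probability. Let $e_{it}=\mathbb I\{\varepsilon_{it}\le0\}-G^*_{it}(0)$. I claim that, uniformly over sets $S$ of at least $n^{4/5}$ units,
$$\frac1{n|S|}\sum_{i\in S}\sum_tf_t\big\{e_{it}-\xi_{it}+\varphi(0)W_{it}(u_i'f_t+\lambda_i'v_t)\big\}=o_P(\delta).\tag{A.9}$$
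The same holds for sets of periods, with $\lambda_i$ as the multiplier in place of $f_t$.

To prove this, sum (A.2) over $S$. Three remainders arise, and it suffices to show that each is $o_P(n^{13/10})$.

1. The first is $\sum_{i\in S}\sum_tv_t(s_{it}-\tau)$. Assumption A3 and nets of the unit sphere give $\|(\psi_{it})\|_{\rm op}=O_P(\sqrt n)$. Also, $|s_{it}-\tau+\psi_{it}|\le\mathbb I\{|\varepsilon_{it}|\le A\}$. By (A.1), the remainder is $O_P(n+A^2n^2)$.

2. The second is the sum of $f_t[s_{it}-\mathbb I\{\varepsilon_{it}\le0\}-G^*_{it}(\Delta_{it})+G^*_{it}(0)]$. First replace $\Delta_{it}$ by nonrandom thresholds $|y_{it}|\le A$, and $s_{it}$ by $\mathbb I\{\varepsilon_{it}\le y_{it}\}$. Given the assignment, the summands are independent, bounded, and centered, with total variance at most $CAn^2$. Bernstein's inequality gives the bound $C(\sqrt{An^3\log n}+n\log n)$, simultaneously for all $S$ and for $e^{O(n\log n)}$ threshold arrays. Rounding $(u_i)$ and $(v_t)$ to a grid of mesh $n^{-2}$ yields that many brackets $y^-_{it}<\Delta_{it}<y^+_{it}$ of width $O(n^{-2})$. By monotonicity, applied to each type of period, the same bound holds at $\Delta$ up to $O(n^{-2}\sum W_{it})=O(1)$.

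3. The third collects the quadratic terms in (A.8) and in $\Delta_{it}$. It is $O(A^2n^2)$.

Each remainder is at most $n^{5/4}$ times a power of $\log n$, which proves (A.9).

*Recursion.* Write $d=u_i$ for a unit and $d=\Gamma v_t$ for a period. In a cell with a unit of type $j$ and a period of type $l$,
$$u_i'f_t+\lambda_i'v_t=w_l'd_i+w_j'd_t.$$
Let $z_k(j,l,s)$ be the average of $w_l'd$ over $\mathcal G_k(j,l,s)$, and define the $J\times J$ matrix
$$Y_k(j,l)=\tfrac12\{z_k(j,l,1)-z_k(j,l,-1)\}.$$

Apply (A.9) to a group of level $k$, multiplying by $\Gamma^{-1}$ in the case of periods. All remainders below are uniform over the groups. By Hoeffding's inequality, the term in $e_{it}$ is $O_P(\sqrt{\log n/(nm_k)})=o_P(\delta)$. For each member of the group, the cells shared with indices of higher level have number and total weight at most $Cn/L$. They contribute $O(A/L)=o(\delta)$.

For $k=0$, the remaining cells have weight $1/\mu$. Thus the average $\bar d$ over $\mathcal G_0(j,l,s)$ satisfies
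$$\bar d+\frac1n\sum_tf_tw_j'd_t=\frac{\mu c_0\delta}{\varphi(0)}\,s\,w_l+o_P(\delta).$$
The sum on the left does not depend on $s$. Hence $Y_0=Y_0^*+o_P(\delta)$, where $Y^*_0(j,l)=c_0\delta|w_l|^2/\varphi(0)$.

For $k\ge1$, the term in $\xi_{it}$ vanishes. For units it is zero by definition, and for periods it cancels between the level-zero groups of opposite sign. The remaining weight lies on the partners and is divided equally among the $J$ types. Therefore
$$\sum_aw_a\big\{w_a'\bar d+z_{k-1}(a,j,-s\operatorname{sgn}P_{la})\big\}=o_P(\delta).$$
Multiplying by $w_l'/J$ gives
$$z_k(j,l,s)=-\sum_aP_{la}\,z_{k-1}(a,j,-s\operatorname{sgn}P_{la})+o_P(\delta).\tag{A.10}$$
Taking the difference over $s$ yields $Y_k=(\operatorname{abs}(P)Y_{k-1})'+o_P(\delta)$.

*Conclusion.* Define the nonrandom matrices $Y^*_k=(\operatorname{abs}(P)Y^*_{k-1})'$. Since $\varrho>1$, the accumulated remainders satisfy $\|Y_{\bar k}-Y^*_{\bar k}\|=o_P(\delta\varrho^{\bar k})$.

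Let $b\ge0$ be a unit Perron vector of $\operatorname{abs}(P)$. If $b_l>0$ then $w_l\ne0$, so
$$b'Y^*_{\bar k}b=\varrho^{\bar k}\,b'Y_0^*b\ge c\delta\varrho^{\bar k}.$$
There is thus a nonrandom pair $(j,l)$ with $y_n:=Y^*_{\bar k}(j,l)\ge c\delta\varrho^{\bar k}$. By (A.6) and the choice of $\varrho$,
$$\frac{y_n}{\delta(\log n)^{\max\{\gamma,1/2\}}}\to\infty.$$

The derivation of (A.10) also applies to every subset of at least $n^{4/5}$ members of a group of level $\bar k$. The only change is that the term in $e_{it}$ is now bounded by its maximum over periods, which is $O_P(\delta\sqrt{\log n})=o_P(y_n)$. So the average of $w_l'd_t$ over every such subset is within $o_P(y_n)$ of the group average.

Since $Y_{\bar k}(j,l)=y_n(1+o_P(1))$, one of the two groups $\mathcal G_{\bar k}(j,l,\pm1)$ has an average of absolute value at least $y_n(1-o_P(1))$. With high probability, all but $n^{4/5}$ of its members then have $|w_l'd_t|\ge y_n/2$. By (A.1), all but $o_P(n)$ units have $|u_i|\le\delta\sqrt{\log n}$.

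Consider the nonrandom rectangle formed by the units of type $l$ and these two groups. With high probability, a fraction at least $1/2-o(1)$ of its cells have $|\Delta_{it}|\ge y_n/3$. This proves the first assertion. Taking the expectation of this fraction proves the second. ∎

### A.7 Proof of Proposition 1

Part (a) follows from Lemma A.2.

*Model.* For (b), put $\eta=n^{-1/4}$ and $f_t=1$. Units $i\le n/2$ are *strong* and have $\lambda_i=1$. The others are *weak* and have $\lambda_i=\eta$. Draw the errors independently from $\varphi$. Then, for each weak unit at $t=1$, divide a positive error by $n$ with probability $1/2$. The errors remain independent with $\tau$-quantile zero, and their densities are at least $\varphi/2$.

By Lemma A.2, for a large $K_0$ there is an event of probability at least $0.9$ on which (A.1) and (A.2) hold and all $|u_i|,|v_t|\le K_0\eta$. I work on this event.

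*Weak units.* Mark a weak unit if
$$\sum_{t\ge2}\psi_{it}\ge11K_0\sqrt n,\qquad\sum_{t\ge2}\mathbb I\{0<\varepsilon_{it}\le9K_0\delta\}\le9K_0\sqrt n,\qquad0<\varepsilon_{i1}<\delta.$$
The first and third conditions are independent and have probabilities bounded away from zero. The second has probability tending to one, because $\varphi<1/2$. So with high probability at least $c_0n$ units are marked, for some $c_0>0$.

If a marked unit had $u_i<4K_0\delta$, then $\Delta_{it}=u_i(1+v_t)+\eta v_t\le9K_0\delta$ for all $t$. This would give $\sum_t(\tau-s_{it})\ge2K_0\sqrt n-1$, contrary to (A.1) and (A.2). Hence every marked unit has $\Delta_{i1}\ge\delta>\varepsilon_{i1}>0$, and so $s^*_{i1}=1$.

*The first period.* By (A.1) and (A.2),
$$\sum_i\lambda_i\big(s^*_{i1}-\mathbb I\{\varepsilon_{i1}\le0\}\big)=O_P(\sqrt n)=o_P(\eta n).\tag{A.11}$$
A term is negative only if $\Delta_{i1}\le\varepsilon_{i1}\le0$. This occurs for $O_P(\eta n)$ weak units, so the weak units contribute at least $(c_0-o_P(1))\eta n$.

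For a strong unit, $\Delta_{i1}=v_1+u_i(1+v_1)$. All but $O(\sqrt n)$ strong units have $|u_i|\le c_0\eta/16$. If $v_1\ge-c_0\eta/2$, these have $\Delta_{i1}\ge-c_0\eta$. With high probability the strong units would then contribute at least $-c_0\eta n/4$, which contradicts (A.11).

Thus $v_1<-c_0\eta/2$, and $\Delta_{i1}\le-c_0\eta/4$ for all but $O(\sqrt n)$ strong units. Averaging over the strong units gives the claim. ∎
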